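# Beyond Hybrid Sampling: Misinformation Prevention in $\tilde O(m\sqrt n)$ Time for Every Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** The misinformation prevention problem asks for $k$ seeds of a positive cascade that save as many users as possible from a competing misinformation cascade. We study it under the independent cascade model, with propagation probabilities shared by the two cascades. On a network with $n$ nodes and $m\ge n$ edges, the hybrid sampling algorithm of Tong and Du has a running-time bound of order $kmn$, and they ask whether the factor $n$ can be removed. We give a randomized $(1-1/e-\epsilon)$-approximation that uses $m\sqrt n\cdot\mathrm{poly}(\log n,1/\epsilon)$ arithmetic operations in expectation. The bound holds for every directed network, all propagation probabilities and every budget, however small the optimum is. It meets their target, up to $\mathrm{poly}(\log n,1/\epsilon)$ factors, whenever $k\ge\sqrt n$. The algorithm splices unfinished reverse searches onto stored forward simulations. The main technical step is a second-moment bound on the work wasted by splices that fail.

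## I. Introduction

One way to contain false information in a social network is to start a correcting cascade that reaches users first. Budak, Agrawal and El Abbadi [2] introduced the resulting misinformation prevention (MP) problem. Its objective is monotone and submodular, so the ratio $1-1/e$ is attainable once the objective can be estimated. The main question is the cost of that estimation.

**Influence Maximization.** For the single-cascade problem of Kempe, Kleinberg and Tardos [3], the reverse sampling of Borgs et al. [4] runs in $\tilde O(km)$ time. Zhang [5] and Seddighin [6] recently removed the factor $k$. These bounds rest on one fact: a node that is often explored by reverse searches is itself a good seed.

**Misinformation Prevention.** That fact survives if one maximizes the number of uninfected users [7], but it fails if one maximizes the number of users *saved*. A reverse search may cross the whole network only to find that its root was never in danger. Tong and Du [1] avoid such empty samples by simulating the misinformation first and searching only from infected nodes. Samples from one simulation are strongly correlated, however, and one rare outbreak may carry the whole optimum. Their bound is $O(kmn\log n/\epsilon^2)$, under an additional lower bound on the optimum. They ask whether $O(km\log n/\epsilon^2)$ is possible.

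**Contribution.** We give a $(1-1/e-\epsilon)$-approximation in $\tilde O(m\sqrt n)$ expected time for every instance of their model (Theorem 1). For fixed $\epsilon$, the overhead over linear time falls from $kn$ to $\sqrt n$, up to logarithms. We do not reach nearly linear time. The sampler has three steps.

1. **Splitting.** Reverse searches run until they have cost about $m/\sqrt n$. They are cloned as they approach likely infected nodes.
2. **Testing.** Each unfinished search is spliced onto stored forward simulations to estimate its chance of meeting the misinformation. About $\sqrt n$ searches are kept.
3. **Completion.** Each kept search is finished by a rare-event sampler, at an average cost of $\tilde O(m)$.

The hard part is the cost of Step 2. A stored simulation may have infected a large region through edges that the search has already found dead. The test then explores this region for nothing. Sec. IV bounds the total of such work, even when the network has cycles.

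**Organization.** Sec. II gives the model, Sec. III the sampler and Sec. IV its analysis. Sec. V presents the algorithm, and Sec. VI concludes. Earlier work is credited where it is used.

## II. System Model

Each edge $e$ of a directed graph $G=(V,E)$ is live independently with probability $p_e$. A *realization* $g\in\{0,1\}^E$ records the live edges, and $a\to b$ means that $g$ has a live path from $a$ to $b$. The misinformation starts at $S_r$ and the positive cascade at $S$. Both advance along one live edge per step, and the misinformation wins ties. By [1, Sec. II], the expected number of saved users is
$$f^*(S)=\sum_v\Pr\big[\mathrm{dis}_g(S,v)<\mathrm{dis}_g(S_r,v)<\infty\big].$$

**Problem 1 (MP).** Given $G$, $p$, $S_r$ and $k<n$, maximize $f^*(S)$ subject to $|S|\le k$. Let $\mathrm{OPT}$ be the maximum.

Let $n$ and $m\ge n$ bound the numbers of nodes and edges, and put $\delta=\epsilon/100$. The notation $\tilde O$ hides $\mathrm{poly}(\log n,1/\delta)$. A quantity is *negligible* if it can be made smaller than any fixed power of $\delta/n$ by increasing constants. Arithmetic operations, logarithms and uniform random draws have unit cost. We write $\langle x\rangle$ for the random rounding of $x$ to an adjacent integer, with mean $x$.

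### A. Normalization

Merge $S_r$ into one node $s$, delete the edges entering $s$, and merge parallel edges. Let $p_s$ be the sum of the probabilities of the edges leaving $s$. The case $p_s=0$ is trivial.

Suppose that $p_s\le\delta$. Let $f_e$ be the objective when $e$ is the only live edge leaving $s$. A saved node is still saved if we keep only the source edge on one of its shortest infection paths. Hence
$$(1-\delta)\sum_e p_ef_e\le f^*\le\sum_e p_ef_e .$$
Scaling these edges up until $p_s=\delta$ therefore costs a factor of at most $(1-\delta)^2$ in the ratio. From now on $p_s\ge\delta$. Seeding the heads of the $k$ most probable source edges gives $\mathrm{OPT}\ge\delta k/n$.

Let $X(g)$ be the set reachable from $s$, including $s$. Put $\pi_u=\Pr[u\in X]$ and $h(U)=\Pr[X\cap U\ne\emptyset]$. Note that $\pi_yp_{(y,u)}\le\pi_u$.

An *infection* is a pair $(v,g)$ with $v\in X(g)\setminus\{s\}$. It has *mass* $\Pr[g]$ and *prevention set*
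$$P=\{u:\mathrm{dis}_g(u,v)<\mathrm{dis}_g(s,v)\}.$$
Thus $f^*(S)$ is the mass of the infections whose prevention sets meet $S$. A node $u\neq s$ has *cost* $c(u)=\deg^-(u)+m/n$, and $c(s)=0$. The total cost is at most $2m$.

### B. The Reverse Search

The search from a root $v\ne s$ keeps a discovered set $U$, initially $\{v\}$. In round $r=0,1,\dots$, it examines the edges from undiscovered tails into nodes at distance $r$ from $v$. It takes them one at a time in a fixed order, with edges from $s$ first. A live edge adds its tail to $U$. The search *succeeds* when it discovers $s$, in which case $U=P\cup\{s\}$. It *fails* when no edge is left.

A *state* $\xi$ consists of the root and the outcomes examined so far. The states form a forest of decision trees. A nonterminal state examines an edge $e_\xi$ and has children $\xi^1$ (live) and $\xi^0$ (dead). The *splice* $\xi\oplus g$ agrees with $\xi$ on the examined edges and with $g$ elsewhere.

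Let $M(\xi)$ be the probability of eventual success given $\xi$. It is a martingale along the search. Every examined live edge has both ends in $U(\xi)$, so
$$M(\xi)\le h(U(\xi)).\tag{1}$$

### C. Mass Bounds

Fix $b\in\{1,k\}$ and $\lambda\in[\mathrm{OPT},n]$, and put $\mu=\lambda/b\ge\delta/n$. For the analysis only, build a set $S^\circ$ by repeatedly adding a node of marginal value greater than $\mu$. This stops before $b$ nodes have been added.

Call an infection *exceptional* if $P$ meets $S^\circ$ or $|P|>n/b$, and *ordinary* otherwise. Define
$$D(\xi)=\Pr[\text{exceptional success}\mid\xi],\qquad Z(\xi)=\mathbb E\big[\min(|P|,n/b)\,\mathbf 1_{\rm success}\mid\xi\big],$$
and $w(\xi)=\sqrt{M(\xi)Z(\xi)}$. Then $M\le w\le\sqrt n\,M$.

**Lemma 1.**

(a) For each node $u$, the ordinary infections with $u\in P$ have mass at most $\mu$.

(b) The exceptional infections have mass at most $2\lambda$.

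(c) The sum of $Z$ over all roots is at most $2n\mu$.

(d) The infections with $c(P)>C$ have mass at most $\lambda+2m\mu/C$.

*Proof.* The infections meeting $S^\circ$ have mass at most $\lambda$. Among the others, those containing a given node have mass at most $\mu$. Over these others, $|P|$ therefore integrates to at most $n\mu$ and $c(P)$ to at most $2m\mu$. All four claims follow. ∎

We also use a standard tail bound.

**Lemma 2.** Let $y_t\in[0,\beta]$ be adapted, with $\mathbb E[\sum_{t'>t}y_{t'}\mid\mathcal F_t]\le\beta$ for all $t\ge0$. Then $\Pr[\sum_{t\ge1} y_t>3\beta r]\le2^{-r}$ for every integer $r\ge1$.

*Proof.* End a block whenever its sum exceeds $2\beta$. A block has sum at most $3\beta$. By Markov's inequality, each block is completed with conditional probability at most $1/2$. ∎

## III. Spliced Sampling Technique

### A. Splitting

We use a version of the RESTART method [9]. Consider a finite probability tree with at most two children per state. Each state has a level $\ell(\xi)\in\{0,\dots,J\}$, and the root has level $0$. A *run* is the call $\mathrm{Split}(\text{root},0)$.

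> **Algorithm 1:** $\mathrm{Split}(\xi,i)$
> 1. If $\ell(\xi)<i$, return. Otherwise *visit* $\xi$, and return if it is a leaf.
> 2. For each child $\xi'$ and each $j$ with $\ell(\xi)<j\le\ell(\xi')$, make $\langle2^{j-1-\ell(\xi)}\Pr[\xi'|\xi]\rangle$ independent calls $\mathrm{Split}(\xi',j)$.
> 3. Draw a child $\xi'$ with probability $\Pr[\xi'|\xi]$, and continue with $\mathrm{Split}(\xi',i)$.

We call $i$ the *label*. Changes to the state are undone on return, so states are never copied.

**Lemma 3.**

(a) A run visits $\xi$ exactly $2^{\ell(\xi)}\Pr[\xi]$ times in expectation.

(b) Suppose each visit to $\zeta$ independently emits a token with probability $\tau(\zeta)$. Suppose also that, for some $K\ge1$, every $\xi$ and every child $\xi'$,
$$2^{\ell(\xi')-\ell(\xi)}\Pr[\xi'|\xi]\le K,\qquad\sum_{\zeta\text{ at or below }\xi}2^{\ell(\zeta)-\ell(\xi)}\Pr[\zeta|\xi]\,\tau(\zeta)\le K.\tag{2}$$
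Then a run emits more than $r\cdot\mathrm{poly}(J,K)$ tokens with probability at most $2^{-r}$.

*Proof.* (a) By induction down the tree, the expected number of visits to $\xi$ is $\Pr[\xi]$ with label $0$, and $2^{i-1}\Pr[\xi]$ with label $1\le i\le\ell(\xi)$. Line 3 preserves this for existing labels, and line 2 establishes it for new ones. Sum over the labels.

(b) Consider a call at $\xi$ and a descendant $\zeta$. Let $\xi'$ be the first state of minimum level on the path from $\xi$ to $\zeta$. Calls spawned above $\xi'$ have labels greater than $\ell(\xi')$, so they do not visit it. By (a), applied from $\xi'$, the expected number of visits to $\zeta$ is at most $\Pr[\xi'|\xi]\,2^{\ell(\zeta)-\ell(\xi')}\Pr[\zeta|\xi']$. The possible states $\xi'$ of a given level form an antichain. Hence any call emits at most $(J+1)K$ tokens in expectation.

Treat line 3 as a loop. Nested calls have increasing labels, so $O((J+1)(J+K))$ calls are pending at any time. Now apply Lemma 2. ∎

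### B. Completing a Search

To finish a search, we must sample a connection that may be very unlikely. Feng, Fu and Guo [10] estimate arbitrary connection probabilities in $\tilde O(mn)$ time by restarting explorations. We need $\tilde O(m)$ time, but only for polynomially small probabilities.

The tool is a gluing inequality. Kozma and Nitzan [11] conjectured its loss-free form for undirected graphs, and that conjecture has now been proved (see [12]). We need a directed form and can afford a logarithmic loss. Let $H_j$ denote the $j$th harmonic number.

**Lemma 4.** If $\Pr[q\to t]\ge\alpha$ for all $q\in Q$, then $\alpha\Pr[z\to Q]\le(1+H_n)\Pr[z\to t]$.

*Proof.* Let $Y$ be the set of nodes of $Q$ reachable from $z$. Put $\gamma_q=1/|Y|$ for $q\in Y$, and $\gamma_q=0$ otherwise. Let $A=\mathbf 1[z\to t]$ and $A_q=\mathbf 1[z\to t\text{ or }q\to t]$. Since $\sum_q\gamma_qA_q\le A$,
$$\alpha\Pr[z\to Q]\le\sum_q\mathbb E\gamma_q\,\mathbb EA_q\le\mathbb EA-\sum_q\mathrm{Cov}(\gamma_q,A_q).$$
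Explore forward from $z$, one edge at a time. Let $\Delta\phi$ be the difference between the conditional means of $\phi$ when the current edge $e$ is live and when it is dead. If the exploration determines $\phi$, then $\mathrm{Cov}(\phi,\chi)=\mathbb E\sum p_e(1-p_e)\Delta\phi\,\Delta\chi$.

The tail of $e$ is reachable from $z$, so $0\le\Delta A_q\le\Delta A$. When $|Y|$ grows from $i\ge1$ to $j$, the weights that decrease lose $(j-i)/j\le H_j-H_i$ in total. Hence $\sum_q(\Delta\gamma_q)^-\le\Delta H_{|Y|}$, and
$$-\sum_q\mathrm{Cov}(\gamma_q,A_q)\le\mathrm{Cov}(H_{|Y|},A)\le H_n\,\mathbb EA.\qquad∎$$

**Lemma 5.** Let $\xi$ be a nonterminal state and $x\ge2^{-J}$, where $J=O(\log(n/\delta))$. There is a procedure $\mathrm{Complete}(\xi,x)$ that lists each infection $(v,g)$ extending $\xi$ exactly $\Pr[g|\xi]/x$ times in expectation.

It starts with a calibration, whose outcome does not affect these expectations. Unless the calibration fails, which has negligible probability, the expected time is $\tilde O(m(1+M(\xi)/x))$. The list is then a union of independent parts whose sizes have exponential tails at scale $\tilde O(1)$.

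*Proof.* Delete the examined edges and contract $U(\xi)$ to a node $t$. Let $r_z=\Pr[z\to t]$ in this graph, so that $r_s=M(\xi)$. Call node levels *$j$-calibrated* if $\ell(t)=0$ and, for every $z$,
$$0\le\ell(z)\le j,\qquad r_z\le4\cdot2^{-\ell(z)},\qquad r_z\ge2^{-\ell(z)}\ \text{ whenever }\ell(z)<j.$$

Explore backward from $t$. Each step works on an unfinished discovered node of highest level. The first step on a node *opens* it, and later steps process its incoming edges one by one. A state has the level of the node it works on, and leaves have level $0$.

Apply Algorithm 1 to this tree with $j$-calibrated levels. By Lemma 3(a), a run opens $z$, and processes each edge entering $z$, exactly $2^{\ell(z)}r_z\le4$ times in expectation. A run therefore costs $\tilde O(m)$.

We check (2) when tokens are the openings of a fixed node $z$. The level rises only when a live edge $(y,u)$ has $\ell(y)>\ell(u)$. In that case $p_{(y,u)}2^{-\ell(u)}\le p_{(y,u)}r_u\le r_y\le4\cdot2^{-\ell(y)}$, which is the first condition.

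Now consider a state of level $i$. If $\ell(z)\le i$, the sum in (2) is at most $1$. Otherwise $i<j$, and $z$ can still be opened only if unprocessed edges join it to $Q=\{q:\ell(q)\le i\}$. By Lemma 4, the sum is at most $2^{\ell(z)-i}(1+H_n)2^ir_z\le4(1+H_n)$.

Thus $\tilde O(1)$ runs estimate every $2^{\ell(z)}r_z$ within $1/2$, except with negligible probability. Raise to level $j+1$ each $z\ne t$ of level $j$ whose estimate is at most $3/2$. The new levels are $(j+1)$-calibrated. Starting from the all-zero levels, we reach $J$-calibrated ones.

Finally make $\langle2^{-\ell(s)}/x\rangle$ fresh runs. At each opening of $s$, sample all undetermined edges and output the resulting infection. Lemma 3(a) gives the expectations. The time bound follows from $2^{-\ell(s)}\le\max(M(\xi),2^{-J})$. ∎

### C. The Sampler

Let $R=\Theta(\delta^{-1}\log(n/\delta))$ and $R'=\tilde O(1)$ be sufficiently large, and set
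$$N=R'/\mu,\qquad C_2=Rm/b,\qquad C_1=\min(C_2,\,m/\sqrt n).$$
Let $x_0$ be the largest power of two not exceeding $\min(1,\mu/\sqrt n+\lambda/n)$. An infection is *short* if $c(P)\le C_2$. A state is *deep* if it is the first on its path with $c(U)>C_1$.

**The pool.** Store $R/x_0$ independent forward simulations, each with its infected nodes and their live outgoing edges. Each node keeps a sorted list of the simulations that infect it.

For a property of simulations, define its *estimate* as the largest power of two $x\in[x_0,1]$ such that at least $R/4$ of the first $R/x$ simulations have it. If there is no such $x$, the estimate is $x_0$. For a fixed property of probability $q$, Chernoff bounds give
$$q\le\text{estimate}\le\max(x_0,8q)\tag{3}$$
except with negligible probability.

Let $a(\xi)$ be the estimate for the property $X\cap U(\xi)\ne\emptyset$. It never decreases along a search, and it equals $1$ at a success. It is maintained in $\tilde O(1)$ time per step by keeping the $R/4$ smallest simulation indices that meet $U$, as in Cohen's sketches [13].

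**The test.** To test a deep state $\xi$ against a stored simulation $g$, search backward in breadth-first order from $U(\xi)\cap X(g)$. Each starting node enters at its known distance from the root. Use only stored live edges that $\xi$ has not examined, with edges from $s$ first in each round. Accept on reaching $s$. Reject if the search ends or the visited nodes cost more than $C_2$.

Acceptance implies that $\xi\oplus g$ infects the root. Conversely, if $\xi\oplus g$ infects the root, a shortest infection path lies in $X(g)$ up to its first node in $U(\xi)$. The test then visits only nodes of $P$, so it accepts every short infection. Its time is $\tilde O(\min(C_2,c(\Gamma)))$, where
$$\Gamma(\xi,g)=\{z\in X(g)\setminus\{s\}:\ z\to v\text{ in }\xi\oplus g\}.$$
Simulations that miss $U(\xi)$ are skipped by using the sorted lists. Let $x(\xi)\le a(\xi)$ be the estimate for the property that the test accepts.

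> **Algorithm 2:** $\mathrm{Sample}(\lambda,b)$
> 1. Build the pool.
> 2. For each root state $\xi_v$, make $\langle Na(\xi_v)\rangle$ runs of Algorithm 1 on the reverse search, stopped at deep states. Use the levels $\log_2(a(\xi)/a(\xi_v))$.
> 3. At each visit to a successful state, output its prevention set.
> 4. If $C_1=C_2$, ignore deep states. Otherwise, at each visit to a deep state $\xi$, set $x=a(\xi)$ and repeat:
>    - Test the first $R/x$ simulations.
>    - If at least $R/4$ accept, or $x=x_0$, run $\mathrm{Complete}(\xi,x)$, output the prevention sets of its short infections, and stop.
>    - Otherwise stop with probability $1/2$, and halve $x$ if not stopped.

Given the pool, a state $\xi$ is visited $Na(\xi)\Pr[\xi]$ times in expectation. A deep visit reaches the completion step with probability $x(\xi)/a(\xi)$. By Lemma 5, for every pool,
$$\text{each short infection }(v,g)\text{ is output }N\Pr[g]\text{ times in expectation.}\tag{4}$$

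## IV. Analysis of the Sampler

### A. Two Estimates for the Search

Write $\sigma_e=p_e(1-p_e)$. For a function $\phi$ of realizations, let $\partial_e\phi$ be its value with $e$ live minus its value with $e$ dead. Put $\phi_\xi(g)=\phi(\xi\oplus g)$.

For $e=e_\xi$ we have $\phi_\xi-p_e\phi_{\xi^1}-(1-p_e)\phi_{\xi^0}=(g_e-p_e)\,\partial_e\phi_\xi$. Hence, for every function $\chi$,
$$\mathbb E\big[(\phi_\xi-p_e\phi_{\xi^1}-(1-p_e)\phi_{\xi^0})\,\chi\big]=\sigma_e\mathbb E[\partial_e\phi_\xi\,\partial_e\chi].\tag{5}$$
Summing over any finite decision tree gives
$$\mathbb E[\phi\chi]-\sum_{\xi\text{ leaf}}\Pr[\xi]\,\mathbb E[\phi_\xi\chi]=\sum_{\xi\text{ internal}}\Pr[\xi]\,\sigma_e\mathbb E[\partial_e\phi_\xi\,\partial_e\chi].\tag{6}$$
In sums over states, $e$ always means $e_\xi$. This is the interpolation behind the inequality of O'Donnell, Saks, Schramm and Servedio [14] and behind Gladkov's decision-tree version of Harris's inequality [15].

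Let $I=\mathbf 1[s\to v]$, where $v$ is the root. Put $\Delta(\xi)=\mathbb E[\partial_eI_\xi]=M(\xi^1)-M(\xi^0)$. Let $W(\xi)$ be the expected sum of $\sigma_e\Delta$ over the remaining steps of the unstopped search from $\xi$. Equivalently, $W(\xi)$ is the expected sum of all future decrements of $M$. Taking $\chi=\sum_eg_e$ in (6) shows that
$$W(\xi)=\sum_{e\in E}\sigma_e\mathbb E[\partial_eI_\xi].\tag{7}$$

The next lemma adapts the influence bound of O'Donnell and Servedio [16] to rare events.

**Lemma 6.** At every state with $M>0$,
$$W\le nM,\qquad W\le M\sqrt{2n\ln(1/M)},\qquad W\le M+\sqrt{2\ln(n/M)}\,(w+\sqrt n\,D).$$

*Proof.* Condition the search from $\xi$ on success, and write $\mathbb E^+$ for the resulting expectation. At a state $\zeta$, the next edge is now live with probability $q=p_eM(\zeta^1)/M(\zeta)\ge p_e$. Since $\sigma_e\Delta(\zeta)=M(\zeta)(q-p_e)$,
$$W(\xi)=M(\xi)\,\mathbb E^+\sum(q-p_e).$$
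The chain rule for relative entropy gives $\mathbb E^+\sum\mathrm{KL}(q\|p_e)=\ln(1/M(\xi))$. Also $\mathrm{KL}(q\|p)\ge(q-p)^2/(2q)$ for $q\ge p$. By Cauchy–Schwarz, for the steps before any stopping time,
$$\mathbb E^+\sum(q-p_e)\le\sqrt{2\ln(1/M(\xi))\cdot\mathbb E^+\textstyle\sum q}.$$
Here $\mathbb E^+\sum q$ is the expected number of discoveries, which is at most $n$. This proves the first two bounds.

Steps taken while $|U|\le n/b$ make at most $\min(|P|,n/b)$ discoveries. They contribute at most $\sqrt{2\ln(1/M(\xi))}\,w(\xi)$ to $W(\xi)$. The remaining steps start at a state $\zeta$ with $M(\zeta)=D(\zeta)$. If $M(\zeta)\le M(\xi)/n$, the first bound gives $W(\zeta)\le M(\xi)$. Otherwise the second gives $W(\zeta)\le D(\zeta)\sqrt{2n\ln(n/M(\xi))}$. Average over $\zeta$. ∎

**Lemma 7.** Continue the search from $\xi$ until any stopping time. Let $U$ be the discovered set at that time, and let $d$ be the number of discoveries made since $\xi$. For an independent realization $g$,
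$$\Pr[X(\xi\oplus g)\cap U\ne\emptyset]\le M(\xi)+\min\big(W(\xi),\ \mathbb E[d\,\mathbf 1_{\rm success}\mid\xi]\big),$$
where success refers to the unstopped search.

*Proof.* Write $X^*=X(\xi\oplus g)$. Initially the probability is $M(\xi)$. If a state $\zeta$ finds $e=(y,u)$ live, it increases by $\Pr[y\in X^*,\,X^*\cap U(\zeta)=\emptyset]$.

On this event $g_e=0$. Moreover $X(\zeta^0\oplus g)=X^*$, because all edges from $X^*$ into $U(\zeta)$ are dead in both splices. Thus $\partial_eI_\zeta(g)=1$, and the increase is at most $(1-p_e)\Delta(\zeta)$. The expected increase at this step is at most $\sigma_e\Delta(\zeta)\le p_eM(\zeta^1)$. Sum over the steps. ∎

### B. Searches That Fail

Fix $z\ne s$, and put
$$\pi=\pi_z,\qquad A=\mathbf 1[s\to z],\qquad B=\mathbf 1[z\to v],\qquad\omega=B(1-I).$$
Thus $\omega=1$ when the search from $v$ discovers $z$ but fails. We first show that a likely infected node lies in few failed searches.

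**Lemma 8.** $\pi\sum_v\mathbb E[\omega]=\tilde O(\lambda+\sqrt n\,\mu)$.

*Proof.* We may assume $\pi>\mu/n$. Let $\nu(\xi)=\mathbb E[A|\xi]$ and $\psi(\xi)=\mathbb E[B|\xi]$. Increasing events are positively correlated (Harris's inequality), so $M\ge\nu\psi$.

Stop the search when it terminates, when $\nu<\pi/2$, or when $D>M/2$. Call a leaf *blocked* if $\nu<\pi/2$. Let $\beta_v$ be the sum of $\Pr[\xi]\psi(\xi)$ over the blocked leaves with root $v$. A terminal state with $\omega=1$ has $\nu=0$, so it is blocked. An unblocked leaf with $D>M/2$ has $\psi\le4D/\pi$. By Lemma 1(b),
$$\pi\sum_v\mathbb E[\omega]\le\pi\sum_v\beta_v+8\lambda.$$

For a root with $\mathbb EB>0$, simulate the search conditioned on $B=1$ by reading an unconditioned realization $g$. The conditional probability that the next edge is live is $p_e\psi(\xi^1)/\psi(\xi)\ge p_e$. We can therefore declare it live if it is live in $g$, and otherwise decide by an extra coin.

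Fix the extra coins, and let $\phi(g)$ indicate that the simulation ends at a blocked leaf. The simulated outcomes dominate the outcomes read from $g$. Given the outcomes read, $A$ thus has mean below $\pi/2$ whenever $\phi=1$. Apply (6) to this decision tree, using $-\partial_e\phi_\xi\le1$:
$$\frac\pi2\,\mathbb E\phi\le-\mathrm{Cov}(\phi,A)\le\sum_{e\in E}\Pr[e\text{ is read}]\,\sigma_e\mathbb E[\partial_eA].$$
Average over the coins and multiply by $\mathbb EB$. This gives
$$\frac\pi2\beta_v\le\sum_{\xi\text{ internal}}\Pr[\xi]\,\psi(\xi)\,\sigma_e\mathbb E[\partial_eA].$$
At internal states, $\psi\le4(M-D)/\pi$. The head of an examined edge belongs to $P$ in every subsequent success. By Lemma 1(a), the sum of $\Pr[\xi](M-D)$ over all states, of all roots, that examine a given edge is at most $\mu$. Hence
$$\pi\sum_v\beta_v\le\frac{8\mu}{\pi}\sum_{e\in E}\sigma_e\mathbb E[\partial_eA]\le8\mu\sqrt{2n\ln(1/\pi)},$$
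by (7) and Lemma 6 for the root $z$. ∎

### C. The Cost of the Tests

Lemma 8 would bound the wasted visits to $z$ if the infection of $z$ in $g$ were independent of the event $z\to v$ in $\xi\oplus g$. In a network with cycles, these events may share rare edges. The next lemma handles this dependence.

Tests are run only when $C_1<C_2$. In this subsection we therefore have $b<R\sqrt n$ and $\lambda=\tilde O(\sqrt n\,\mu)$.

Call a state *cut* if $M\le\mu/n^2$ or $2\sqrt n\,D\ge w$. Let $\mathcal T$ be the search forest stopped at the first terminal, deep or cut state. By Lemma 6, its internal states satisfy
$$D<M/2,\qquad W=\tilde O(w).\tag{8}$$
At a cut state, $M+W\le\tilde O(\sqrt n\,D)+2\mu/n$. By Lemma 1(b),
$$\sum_{\xi\text{ cut leaf}}\Pr[\xi]\,(M(\xi)+W(\xi))=\tilde O(\sqrt n\,\lambda).\tag{9}$$

**Lemma 9.** For every $z\ne s$, $\displaystyle\ \Xi_z:=\sum_{\xi\text{ leaf of }\mathcal T}\Pr[\xi]\,\mathbb E[A\,\omega_\xi]=\tilde O(\sqrt n\,\mu)$.

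*Proof.* Assume $\pi>0$. We have $A\omega=0$ identically, and $-\partial_e\omega_\xi\le B_{\xi^0}\partial_eI_\xi$. So (6) gives
$$\Xi_z\le\sum_{\xi\text{ internal}}\Pr[\xi]\,\sigma_e\,\mathbb E[B_{\xi^0}\,\partial_eI_\xi\,\partial_eA].\tag{10}$$
Call an internal state *light* if $w\le\pi/2$, and *heavy* otherwise.

*Light states.* Drop the factor $\partial_eA$. We use a theorem of van den Berg, Häggström and Kahn [17, Theorem 3.2]: in directed percolation conditioned on $s\not\to v$, increasing functions of the open cluster of $s$ are positively correlated.

Work in the network conditioned on $\xi^0$, and write $e=(y,u)$. Then $\partial_eI_\xi=\mathbf 1[s\not\to v,\ y\in X]$. Given a cluster of $s$ that misses $v$, the probability of $z\to v$ equals its probability in $G-X$. This is a decreasing function of the cluster. Since $M(\xi^0)\le1/2$, the theorem gives
$$\mathbb E[B_{\xi^0}\partial_eI_\xi]\le\frac{\Delta(\xi)\,\mathbb E[\omega_{\xi^0}]}{1-M(\xi^0)}\le2\Delta(\xi)\,\mathbb E[\omega_{\xi^0}].$$
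Now $\Pr[\xi]\sigma_e\Delta(\xi)=\Pr[\xi^0]\,(M(\xi)-M(\xi^0))$. The light terms therefore total at most $2\sum_v\mathbb E[\omega\Sigma]$, where $\Sigma$ is the sum of the decrements of $M$ at light states along the search.

Each such decrement is at most $\pi$. By (8), the expected sum of all decrements from a light state onward is $\tilde O(\pi)$. By Lemma 2, $\Sigma$ has an exponential tail at scale $\tilde O(\pi)$. Up to a negligible term, the light terms thus total $\tilde O(\pi)\sum_v\mathbb E[\omega]$. Lemma 8 bounds this by $\tilde O(\sqrt n\,\mu)$.

*Heavy states.* Drop the factor $B_{\xi^0}$. There are $\tilde O(1)$ dyadic ranges $(\rho/2,\rho]$ for $M$ at internal states. Fix one.

Along each path, start an *episode* at a heavy state in this range, unless an episode is already running. End it at the first later state that is a leaf or has $M\le\rho/4$. Let $\mathcal C$ be the set of states in episodes, excluding their ends. Define
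$$\Psi(g)=\sum_{\xi\text{ start}}\Pr[\xi]\,I_\xi(g)-\sum_{\xi\text{ end}}\Pr[\xi]\,I_\xi(g),$$
with sums over all roots. Telescoping (5), for every $\chi$ we get
$$\mathbb E[\Psi\chi]=\sum_{\xi\in\mathcal C}\Pr[\xi]\,\sigma_e\,\mathbb E[\partial_eI_\xi\,\partial_e\chi].\tag{11}$$
With $\chi=A$, all terms are nonnegative. The heavy terms of (10) in this range therefore total at most
$$\mathbb E[\Psi A]\le\sqrt{\pi\,\mathbb E[\Psi^2]}.\tag{12}$$

We bound $\mathbb E[\Psi^2]$ by taking $\chi=\Psi$ in (11). Every $I_\xi$ is increasing, so $\partial_e\Psi\le\sum_{\zeta\text{ start}}\Pr[\zeta]\,\partial_eI_\zeta$. By (8), every state of $\mathcal C$ has $M-D>\rho/8$. By Lemma 1(a), the states of $\mathcal C$ that examine a given edge have total probability at most $8\mu/\rho$. Using $0\le\partial_eI_\xi\le1$ and (7),
$$\mathbb E[\Psi^2]\le\frac{8\mu}\rho\sum_{\zeta\text{ start}}\Pr[\zeta]\,W(\zeta).$$
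At a start we have $w>\pi/2$ and $w^2\le\rho Z$. Hence $W=\tilde O(w)=\tilde O(\rho Z/\pi)$.

After an episode ends, another begins with probability at most $1/2$, since $M$ is a nonnegative martingale. The number of episodes on a path therefore has a geometric tail. By Lemma 1(c),
$$\sum_{\zeta\text{ start}}\Pr[\zeta]Z(\zeta)=\sum_v\mathbb E\big[\#\text{episodes}\cdot\min(|P|,n/b)\,\mathbf 1_{\rm success}\big]=\tilde O(n\mu).$$
Thus $\mathbb E[\Psi^2]=\tilde O(n\mu^2/\pi)$, and (12) is $\tilde O(\sqrt n\,\mu)$. ∎

**Lemma 10.** $\displaystyle\sum_{\xi\text{ deep}}\Pr[\xi]\ \mathbb E_g\big[\min(C_2,c(\Gamma(\xi,g)))\big]=\tilde O(m\sqrt n\,\mu)$.

*Proof.* By Lemma 1(d), the pairs $(\xi,g)$ whose splice infects the root contribute at most $C_2(\lambda+2\sqrt n\,\mu)=\tilde O(m\sqrt n\,\mu)$.

For any other pair, let $\zeta$ be the leaf of $\mathcal T$ at or above $\xi$. If $\zeta=\xi$, then $z\in\Gamma$ exactly when $A\omega_\zeta=1$.

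Otherwise $\zeta$ is cut. Put $X^*=X(\zeta\oplus g)$. By Lemma 7 and (9), the pairs with $X^*\cap U(\xi)\ne\emptyset$ contribute $C_2\cdot\tilde O(\sqrt n\,\lambda)=\tilde O(m\sqrt n\,\mu)$. For the remaining pairs we claim that
$$\sum_{\xi\text{ deep, below }\zeta}\Pr[\xi|\zeta]\ \mathbb E\big[A\,B_\xi\,\mathbf 1[X^*\cap U(\xi)=\emptyset]\big]\le\mathbb E[A\,\omega_\zeta].\tag{13}$$

To see this, condition on $X^*$, with $v\notin X^*$, and on the values in $g$ of all edges with tails in $X^*$. The other edges remain independent, and $A$ is increasing in them. Let $B'$ indicate a path from $z$ to $v$ that avoids $X^*$. It is increasing and does not depend on the conditioned edges.

If $X^*\cap U(\xi)=\emptyset$, no live edge of $\xi\oplus g$ leaves $X^*$, so $B_\xi=B'_\xi$. Apply (6) to $B'$ and $A$ on the search below $\zeta$, stopped at deep states. Its right side is nonnegative, so under this conditioning
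$$\sum_\xi\Pr[\xi|\zeta]\,\mathbb E[AB'_\xi]\le\mathbb E[AB'_\zeta]\le\mathbb E[A\omega_\zeta].$$
Averaging proves (13).

The pairs not yet counted therefore contribute at most $\sum_zc(z)\,\Xi_z$. Lemma 9 completes the proof. ∎

### D. Accuracy and Running Time

**Lemma 11.** Let $b\in\{1,k\}$ and $\lambda\in[\mathrm{OPT},n]$. Fix at most $n^{b+1}$ families of short infections, each defined by a condition on $P$ and each of mass at most $\lambda$. Except with negligible probability, the number of outputs of Algorithm 2 in each family, divided by $N$, is within $\delta\lambda$ of its mass. With the same exception, the execution coincides with one of expected time $\tilde O(m\sqrt n)$.

*Proof.* Call a state *misjudged* if (3) fails for $a(\xi)$ or, when $\xi$ is deep, for $x(\xi)$. Consider the execution that drops all misjudged states and abandons each failed calibration.

Whatever the pool, a state is visited at most $N\Pr[\xi]$ times in expectation, and $\sum_\xi\Pr[\xi]\le n(m+1)$. Hence this execution differs from the real one with negligible probability. By (4) and Markov's inequality, it also loses only a negligible expected number of outputs, for all but a negligible fraction of pools. We analyze this execution.

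*Accuracy.* Let the tokens be the visits to successful states and the calls to Complete. For an edge $e=(y,u)$ with $u\in U$,
$$p_e\,h(U\cup\{y\})\le h(U)+p_e\pi_y\le2h(U).$$
Together with (3), this gives the first condition of (2) with $K=16$. By (1) and (3), the sum in the second condition is at most $(8M(\xi)+x_0)/a(\xi)\le9$. So Lemma 3(b) applies.

A call to Complete outputs at most one short infection in expectation, because the test accepts all short infections. Its output is a sum of independent parts with exponential tails, so it has size $\tilde O(1)$ except with negligible probability. Altogether, capping the output of each run in line 2 at a suitable $Y=\tilde O(1)$ has a negligible effect on both probabilities and expectations.

Given the pool, these runs are independent. By (4) and a Chernoff bound, a fixed family violates the claim with probability $\exp(-\Omega(\delta^2N\lambda/Y))$. Since $N\lambda=R'b$, a sufficiently large $R'=\tilde O(1)$ permits a union bound.

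*Time for the pool.* Each node keeps its outgoing edges in a heap, keyed by the next infection of that node at which the edge will be live. The keys are generated by geometric jumps. We then pay only for live edges out of infected nodes.

Let $t=\mu+\lambda/\sqrt n$. Since $f^*(S)\ge\sum_{u\in S}\pi_u$ for $s\notin S$, fewer than $\min(b,\lceil\sqrt n\rceil)$ nodes $u\ne s$ have $\pi_u>t$. Their infection probabilities total at most $\lambda$. A simulation therefore has in expectation
$$\sum_{(y,u)}\pi_yp_{(y,u)}\le\sum_{(y,u)}\min(\pi_y,\pi_u)\le mt+\lceil\sqrt n\rceil\lambda\le3mt$$
such edges, and never more than $m$. There are $\tilde O(1+\sqrt n/t)$ simulations, and $t\ge\delta/n$. The total time is $\tilde O(m\sqrt n)$.

*Time for splitting.* A stopped search does $\tilde O(C_1)$ work and makes at most $C_1n/m\le Rn/b$ discoveries. By Lemma 7 at the roots and Lemma 1(c), the final discovered sets satisfy $\sum_v\mathbb E[h(U)]=\tilde O(n\mu)$. Since $a\le x_0+8h$ and $x_0\le2\mu$, the total time is $\tilde O(NC_1n\mu)=\tilde O(m\sqrt n)$.

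*Time for the tests.* In line 4, a deep state $\xi$ reaches a given value of $x$ at most $Nx\Pr[\xi]$ times in expectation, whatever the pool. It then tests $R/x$ simulations. There are $\tilde O(1)$ values of $x$, so Lemma 10 gives a total of $\tilde O(m\sqrt n)$.

*Time for completion.* By Lemma 5, (3) and Lemma 1(d), this is
$$\tilde O(mN)\sum_{\xi\text{ deep}}\Pr[\xi]\,(x_0+M(\xi))=\tilde O(mN)\,(\lambda+\sqrt n\,\mu).$$
Completion is used only when $b<R\sqrt n$, so this is also $\tilde O(m\sqrt n)$. ∎

## V. The Algorithm

### A. The Framework

For large $k$, the sampler omits infections with very costly prevention sets. We cover these with a few seeds drawn in proportion to cost, an idea that Zhang [5] used for influence maximization.

> **Algorithm 3:** Spliced Misinformation Prevention
> 1. Normalize the instance. Form $S_0$ from $\lfloor\delta k\rfloor$ independent draws, choosing $u$ with probability proportional to $c(u)$.
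> 2. For $\lambda=n,\,n/2,\,n/4,\dots$:
>    - Run $\mathrm{Sample}(\lambda,1)$. Let $F_0$ be the number of its sets that meet $S_0$, divided by its rate $N$.
>    - Run $\mathrm{Sample}(\lambda,k)$. Let $F(S)$ be $F_0$ plus $1/N$ times the number of its sets that meet $S$ and miss $S_0$.
>    - Choose $k-\lfloor\delta k\rfloor$ nodes $S$ greedily for $F$.
>    - If $F(S)\ge\lambda/4$, return $S_0\cup S$.

### B. Performance Guarantee

**Theorem 1.** For every instance of Problem 1 and every $\epsilon\in(0,1)$, Algorithm 3 returns, with probability at least $1-1/n$, a set $S^*$ of at most $k$ nodes with
$$f^*(S^*)\ge(1-1/e-\epsilon)\,\mathrm{OPT}.$$
With unit-cost arithmetic and a time cap, its expected running time is $m\sqrt n\cdot\mathrm{poly}(\log n,1/\epsilon)$, independently of $k$ and of the propagation probabilities.

*Proof.* If $b\le R/2$, every infection is short. This includes the case $b=1$. If $b=k>R/2$, then $S_0$ misses a fixed set of cost greater than $Rm/k$ with probability at most $e^{-\delta R/4}$. Except with negligible probability, the infections that are neither short nor met by $S_0$ therefore have mass at most $\delta\,\mathrm{OPT}$.

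Consider an iteration with $\lambda\ge\mathrm{OPT}$. By Lemma 11,
$$|F(S)-f^*(S_0\cup S)|\le3\delta\lambda\qquad\text{for all }|S|\le k.$$
The function $F$ is a nonnegative constant plus a coverage function. Greedy selection of $j$ nodes achieves a fraction $1-e^{-j/k}$ of its maximum over $k$-sets [18]. Hence the chosen set satisfies
$$F(S)\ge(1-1/e-\delta)(\mathrm{OPT}-3\delta\lambda).$$

If $F(S)<\lambda/4$, this implies $\mathrm{OPT}\le\lambda/2$, so the next iteration again has $\lambda\ge\mathrm{OPT}$. Since $\mathrm{OPT}\ge\delta/n$, the loop ends within $O(\log(n/\delta))$ iterations.

When it ends, $\mathrm{OPT}\ge\lambda/4-3\delta\lambda\ge\lambda/5$. Therefore
$$f^*(S_0\cup S)\ge(1-1/e-\delta)\mathrm{OPT}-6\delta\lambda\ge(1-1/e-31\delta)\mathrm{OPT}.$$
Undoing the normalization loses at most a further $2\delta$ in the ratio.

Greedy coverage takes time nearly linear in the output of the sampler. By Lemma 11, the whole execution thus coincides, except with negligible probability, with one of expected time $T=\tilde O(m\sqrt n)$. Stop the algorithm after $4nT$ steps. This adds at most $1/(4n)$ to the failure probability and makes the expected time $O(T)$. ∎

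### C. Comparing to the Existing Works

The closest work is [1], which treats the same model and objective. Its $O(kmn\log n/\epsilon^2)$ bound assumes a lower estimate of the optimum that is at least $1+\max_uf^*(\{u\})$. Theorem 1 needs no such assumption. For fixed $\epsilon$, it saves a factor $k\sqrt n$ up to logarithms.

Tong et al. [7] approximate the number of uninfected users, which gives no multiplicative guarantee for $f^*$. Simpson, Srinivasan and Thomo [8] study a model in which the positive cascade crosses every edge. Their running time contains an instance-dependent factor $1/(1-\gamma)$ as well as the factor $k$.

## VI. Conclusion and Future Work

We have shown that misinformation prevention under the independent cascade model with shared probabilities admits a $(1-1/e-\epsilon)$-approximation in $\tilde O(m\sqrt n)$ expected time, on every network and for every budget. This gives the $\tilde O(km)$ bound sought in [1] when $k\ge\sqrt n$. We do not settle the question for smaller budgets, and we do not claim that the exponent $1/2$ is optimal.

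The result is theoretical. The logarithmic factors and the dependence on $\epsilon$ have not been optimized, and the algorithm has not been tested experimentally.
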